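# THE LIMIT OF $n^{-1/2}$-CONSISTENT ESTIMATION OF THE ERROR DISTRIBUTION IN GENERAL TRANSFORMATION MODELS

Claude

*Autonomous unpublished manuscript*

We find the minimax rate for estimating the error distribution function $F$ at a fixed nonzero point in the model
$$\Lambda(Y)=Z+\varepsilon$$
when $\Lambda$ is unknown and the range of $Z$ grows with the sample size. The function $F$ has median zero and $s\ge2$ bounded derivatives, and satisfies a positivity bound and a moment bound. If $Z$ is uniform on $[0,T]$ with $T\le n^{1-\delta}$, the rate is $n^{-1/2}+\{T/(n\log n)\}^{s/2}$. Thus the parametric rate survives until $T$ is of order $n^{1-1/s}\log n$, and is then lost. If the sample instead consists of groups of size $m$, with a common covariate density bounded above and below but with separate transformations, the rate is $n^{-1/2}+\{m\min(m,\log n)\}^{-s/2}$ for every $m$. The latter is also the rate for the error distribution in the Neyman–Scott one-way layout. Both rates are attained by a rank estimator.

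**1. Introduction.** In the general transformation model
$$\Lambda(Y)=Z+\varepsilon, \tag{1}$$
the index $Z$ is observed and $\Lambda$ is an unknown strictly increasing function. The error is independent of $Z$, and its unknown distribution function is normalized by $F(0)=1/2$. The Box–Cox and proportional hazards models are special cases. Horowitz (1996) and Ye and Duan (1997) showed that both $\Lambda$ and $F$ can be estimated at the rate $n^{-1/2}$. Further root-$n$ estimators of the transformation were given by Chen (2002), Chiappori, Komunjer and Kristensen (2015) and Colling and Van Keilegom (2019). In all of this work the model stays fixed as $n$ grows.

Two features of the shifted median estimator of Ye and Duan suggest that much more might be true for $F$. Their estimator of $F$ does not depend on $\Lambda$ at all. Moreover, for a uniform design its limiting variance, at a fixed number of error scales from the median, stays bounded as the range of $Z$ grows relative to the error scale. One might therefore hope that the amount of unknown transformation is immaterial. Their proof, however, allows fewer than $n^{1/3}$ local medians. The purpose of this paper is to find the true limit.

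We let the amount of unknown transformation grow in two ways. In the first, we keep (1) and take $Z$ uniform on $[0,T]$. After rescaling, this is a design on $[0,1]$ with errors $\varepsilon/T$. In the second, we observe $J$ groups of size $m$, each on its own unknown scale:
$$\Lambda_j(Y_{ji})=Z_{ji}+\varepsilon_{ji},\qquad j\le J,\quad i\le m,\quad n=Jm. \tag{2}$$
We prove lower and upper bounds that agree up to constants. For a twice differentiable $F$, as in Ye and Duan, root-$n$ estimation remains possible until $T$, or $J$, is of order $\sqrt n\,\log n$.

The closest earlier results concern the location submodel $\Lambda_j(y)=y-\alpha_j$, which goes back to Neyman and Scott (1948). Portnoy (1986) and Mammen (1996) showed that the empirical distribution of residuals has a nonnegligible bias once the number of fitted parameters reaches order $\sqrt n$. Bias corrections for related panel problems are given by Hahn and Newey (2004) and Jochmans and Weidner (2024). For fixed $m$, Horowitz and Markatou (1996) and Li and Vuong (1998) estimate error laws under nonvanishing conditions on characteristic functions, which we do not impose. We know of no earlier determination of the minimax rate in $(J,m)$, even for the location submodel.

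Several ideas are borrowed. Estimating short horizontal shifts and splicing them together is the method of Ye and Duan. Inverting binomial sampling by polynomials, with resolution $\max\{m^{-1},(m\log n)^{-1/2}\}$, appears in the work of Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) on binomial mixtures. Their counts are independent. Ours are dependent ranks, and we must still obtain a variance of order $1/(Jm)$. For small $m$, our lower bound adapts a classical example of band-limited functions with equal higher-order autocorrelations [see Yellott and Iverson (1992)]. The lower bound for (1) needs a different argument, because a single smooth transformation does not split the data into independent groups.

Section 2 defines the estimator and Section 3 states the theorems. Section 4 treats the one-way layout and lists what remains open. The proofs are in the Appendix.

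**2. The algorithm.** We start with model (2), where the $Z_{ji}$ have a common density $d$ on $[0,1]$. Let $H$ be the distribution function of $Z+\varepsilon$, and put
$$\Lambda_0=H^{-1},\qquad \mu=\Lambda_0(1/2),\qquad U_{ji}=H(Z_{ji}+\varepsilon_{ji}).$$
Since $H(0)\le 1/2\le H(1)$, we have $\mu\in[0,1]$. The $U_{ji}$ are uniform and satisfy $\Lambda_0(U)=Z+\varepsilon$, with the same transformation in every group.

The $U_{ji}$ are not observed, but the ranks $R_{ji}=\#\{l:Y_{jl}<Y_{ji}\}$ are. Given $(Z_{ji},U_{ji})$, the rank is binomial with parameters $k=m-1$ and $U_{ji}$. A score $a(R)$ therefore has conditional mean
$$Ba(u)=\sum_{r=0}^k a(r)\binom kr u^r(1-u)^{k-r}.$$
The operator $B$ is a bijection onto the polynomials of degree at most $k$.

The basic quantities to be estimated are
$$\Theta(\psi,v)=E\big[\psi(Z)1\{U\le v(Z)\}\big].$$
For a threshold $v\in(0,1)$, the obvious score is $\iota_v(r)=1(r\le kv)$. Its conditional mean misses the desired indicator by
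$$e_v(u)=1(u\le v)-B\iota_v(u).$$
We restore the low-degree part of this difference.

Fix a real even Schwartz function $\kappa$ whose Fourier transform equals 1 near zero and vanishes outside $[-1,1]$, and write $\kappa_D(x)=D\kappa(Dx)$. For a function $e$ on $[0,1]$, let $\tilde e(x)=e(\sin^2(x/2))$. Then $\kappa_D*\tilde e$ is an even trigonometric polynomial. It equals $\widetilde{\Pi e}$ for an algebraic polynomial $\Pi e$ of degree at most $D$. With $s$ the smoothness index in Assumption 3 below, define
$$D=\left\lceil\min\left\{\frac m4,\ \sqrt{m\Big(1+\frac{\log n}{48s}\Big)}\right\}\right\rceil,\qquad b_v=B^{-1}\Pi e_v,\qquad a_v=\iota_v+b_v, \tag{3}$$
and
$$\hat\Theta(\psi,v)=\frac1n\sum_{j,i}\psi(Z_{ji})\,a_{v(Z_{ji})}(R_{ji}). \tag{4}$$

Two identities lead from $\Theta$ to $F$. Let $\omega$ be a smooth density supported on $[1/4,3/4]$. For $|t|\le1/4$,
$$A(u,t):=\Theta\big(\omega(\cdot-t)/d,\ u\big)=(F*\omega)(\Lambda_0(u)-t), \tag{5}$$
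so increments of $\Lambda_0$ appear as shifts in $t$. Also,
$$\Theta\big(1,\ H(\mu+x+\cdot)\big)=F(\mu+x). \tag{6}$$

Suppose that $F(\Delta)$ is to be estimated. With $L$ the constant in the assumptions below, let
$$\gamma=L^{-1}\int_{2+|\Delta|}^\infty e^{-x^2}dx.$$
Let $K$ be an integer such that $\Lambda_0'\le K/4$ on $[\gamma,1-\gamma]$ throughout the model class. If $m<64$, report $1/2$. Otherwise take four disjoint parts of size $\lfloor m/4\rfloor$ from each group. This gives four independent samples from (2). Let $\hat\Theta_l$ be (4) computed from sample $l$, using the ranks and sizes of that sample.

(A1) From sample 1, form a histogram of the covariates with $\lceil\sqrt n\rceil$ equal cells. Let $\hat d$ be the maximum of this histogram and $1/(2L)$.

(A2) Put $\hat A(u,t)=\hat\Theta_2(\omega(\cdot-t)/\hat d,u)$. For $u\in[\gamma,1-\gamma]$, let $u_l=1/2+l(u-1/2)/K$. Let $\hat t_l$ be the smallest minimizer of $|\hat A(u_l,t)-\hat A(u_{l-1},0)|$ over $|t|\le1/4$. Set
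$$\hat\Lambda(u)=\sum_{l=1}^K\hat t_l,\qquad \hat H(x)=\gamma+\int_\gamma^{1-\gamma}1\{\hat\Lambda(u)\le x\}\,du.$$

(A3) Put $\tilde F_l(x)=\hat\Theta_l(1,\hat H(x+\cdot))$ for $l=3,4$, and $\hat\mu=\int_0^1 1\{\tilde F_3(-y)>1/2\}\,dy$.

(A4) Report $\hat F(\Delta)=\tilde F_4(\Delta-\hat\mu)$.

For model (1), the groups are formed by cutting the range of $Z$ into unit intervals.

REMARK. Ranks resolve $U$ only to order $m^{-1/2}$. Passing to the finer resolution $1/D$ multiplies the noise by $\exp(CD^2/m)$. This factor acts only on $e_v$, whose squared norm is of order $m^{-1/2}$. There is thus room for $D^2/m$ to be a small multiple of $\log n$.

**3. Theoretical results.** Fix an integer $s\ge2$, a point $\Delta\ne0$ and a constant $L\ge L_0$, where $L_0$ is sufficiently large and depends only on $s$.

*Assumption 1.* All covariates and errors are independent, and the errors have distribution function $F$. In model (1), there are $n$ observations and $Z$ is uniform on $[0,T]$ for a positive integer $T$. In model (2), the covariates have a common unknown density $d$ on $[0,1]$ with $1/L\le d\le L$.

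*Assumption 2.* Each transformation is an increasing bijection of the real line.

*Assumption 3.* $F(0)=1/2$ and $\sup|F^{(l)}|\le L$ for $1\le l\le s$. The density satisfies $f(x)\ge L^{-1}e^{-x^2}$ and $\int|x|f(x)\,dx\le L$.

The last two conditions serve only to keep central quantiles bounded and the density positive near them. No regularity of $f'/f$ in the tails is required.

Let $\mathcal R_1(n,T)$ and $\mathcal R_2(J,m)$ be the minimax risks
$$\inf_{\hat F}\ \sup\ E|\hat F(\Delta)-F(\Delta)|$$
in models (1) and (2). The infimum is over all estimators, and the supremum is over everything the assumptions allow. Constants in $\lesssim$ and $\asymp$ depend only on $s$, $L$, $\Delta$ and, where it appears, $\delta$.

**THEOREM 1.** *Let Assumptions 1–3 hold, fix $\delta\in(0,1)$, and let $n$ be sufficiently large. For $1\le T\le n^{1-\delta}$,*
$$\mathcal R_1(n,T)\asymp n^{-1/2}+\Big(\frac{T}{n\log n}\Big)^{s/2}.$$
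*For $n^{1-\delta}<T\le n$, we have $\mathcal R_1(n,T)\gtrsim(n^\delta\log n)^{-s/2}$. The lower bounds remain true if $\Lambda$ is known to be infinitely differentiable with $1/2\le\Lambda'\le2$ and $|\Lambda''|\le1$.*

In the range $T\le n^{1-\delta}$, therefore, bounds on $\Lambda'$ and $\Lambda''$ of the kind assumed by Ye and Duan do not improve the rate. Here these bounds are expressed in units of the error scale.

**THEOREM 2.** *Let Assumptions 1–3 hold. For all $J,m\ge1$ with $n=Jm\ge2$,*
$$\mathcal R_2(J,m)\asymp\rho:=n^{-1/2}+\{m\min(m,\log n)\}^{-s/2}.$$
*The lower bound remains true if the design is known to be uniform and every $\Lambda_j$ is known to be a translation.*

For a given group size there are three phases as groups are added. The error first falls like $n^{-1/2}$. It then falls only like a power of $\log n$. Once $\log n$ exceeds $m$, it stays at order $m^{-s}$.

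**COROLLARY 1.** *Let Assumptions 1–3 hold and let $n\to\infty$. For $T\le n$, we have $\mathcal R_1=O(n^{-1/2})$ if and only if $T=O(n^{1-1/s}\log n)$. Likewise, $\mathcal R_2=O(n^{-1/2})$ if and only if $J=O(n^{1-1/s}\log n)$.*

This follows from the two theorems, with $\delta=1/(2s)$ in Theorem 1.

SKETCH OF THE PROOFS.

1. The corrected score has bias $O(D^{-s})$. Conditioning on the latent $U$'s shows that dependence among the ranks does not inflate the order of the variance. Steps (A1)–(A4) preserve the resulting rate.
2. For the lower bounds, we add to or subtract from a smooth error density an oscillation of frequency $\xi$. The two likelihoods differ only in terms of odd degree in the oscillation.
3. With $m$ observations per unit length, a local shift of the transformation is uncertain to order $m^{-1/2}$. Averaging over this shift damps the odd terms by a factor of order $\exp(-c\xi^2/m)$.
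4. In model (1), neighboring stretches of the line share one smooth transformation. An exact expansion over runs of adjacent blocks, in the spirit of a cluster expansion, leaves an unperturbed block on either side of each run. The local shift can be made there.

**4. The one-way layout and open cases.** Theorem 2 also settles a problem that involves no transformation.

**COROLLARY 2.** *Let $X_{ji}=\alpha_j+\varepsilon_{ji}$ for $j\le J$ and $i\le m$, with $n=Jm\ge2$. Suppose that the $\alpha_j$ are unknown constants and that the errors are independent with a common $F$ satisfying Assumption 3. Then the minimax risk for $F(\Delta)$ is of order $\rho$.*

The lower bound is the last sentence of Theorem 2. For the upper bound, generate independent uniform $Z_{ji}$ and apply the algorithm to $Y_{ji}=X_{ji}+Z_{ji}$. An entirely unknown monotone scale in each group thus costs no more, in rate, than an unknown intercept.

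We have not determined the order of $\mathcal R_1$ when $T=n^{1-o(1)}$, nor treated an unknown nonuniform design in model (1). The upper bounds are pointwise in $\Delta$, although the lower bounds also apply to uniform loss. The constant in (3) was chosen for the proof, and we make no claim about small samples.

## APPENDIX

Write $G_z(u)=P(U\le u\mid Z=z)=F(\Lambda_0(u)-z)$. The following facts hold uniformly over the class, on any fixed compact subinterval of $(0,1)$. The function $\Lambda_0$ is bounded, by the moment condition, and so $H'(\Lambda_0)$ is bounded below. Hence $\Lambda_0$ and $G_z$ have $s$ bounded derivatives. The conditional density of $Z$ given $U=u$,
$$d(z)f(\Lambda_0(u)-z)/H'(\Lambda_0(u)), \tag{7}$$
is bounded and is Lipschitz in $u$, uniformly in $z$.

For the lower bounds we use Le Cam's two-point inequality. Suppose that error laws $F_+$ and $F_-$, each combined with a prior on the transformations, give data distributions at total variation distance at most $1/2$. Then the minimax risk is at least $|F_+(\Delta)-F_-(\Delta)|/4$.

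Let $\phi$ be the standard normal density. Take an even, smooth, compactly supported $g_*$ with $\int g_*\phi=0$ and $\int_0^\Delta g_*\phi\ne0$. The densities $\phi(1\pm cn^{-1/2}g_*)$, with small $c$ and identity transformations, give the usual lower bound of order $n^{-1/2}$ in both models. Only the second term of each lower bound needs further proof.

**PROOF OF THEOREM 1.** *Upper bound.* Except with probability at most $Te^{-n/(8T)}$, each interval $[j-1,j)$ contains at least $\lfloor n/(2T)\rfloor$ covariates. Keep the first $\lfloor n/(2T)\rfloor$ observations in each interval, and subtract $j-1$ from their covariates. Given the interval labels, these observations follow (2) with $d=1$ and $\Lambda_j=\Lambda-j+1$. Apply Theorem 2, and report $1/2$ on the exceptional event.

*Lower bound.* In this proof put $m=\max(n/T,n^\delta)$. We show that $\mathcal R_1\gtrsim(m\log n)^{-s/2}$ for all $T\le n$. We may assume $T\ge n^{1/4}$, since otherwise the bound $n^{-1/2}$ is larger. Set
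$$r_0=\lceil12/\delta\rceil,\qquad q=\lceil(r_0+3)\log n\rceil,\qquad \xi^2=C_0qm,$$
where the large constant $C_0$ is chosen in Step 5.

*Step 1. The error laws.* Let $w$ be a real Schwartz function with $w(0)=1$ whose Fourier transform is supported within distance $1/(2r_0)$ of $\{-1,1\}$. Define
$$g_1(x)=c_1\xi^{-s}\frac{d}{dx}\big\{w(\xi(x-\Delta))-w(\xi(-x-\Delta))\big\},\qquad g=g_1-\int g_1\phi,$$
and put $f_\pm=\phi(1\pm g)$.

For a small constant $c_1>0$, we have $g_1(x)=\int e^{\mathrm i\lambda x}\nu(d\lambda)$, where $\nu$ has total variation at most 1 and is supported within $\xi/(2r_0)$ of $\pm\xi$. In particular, $|g-g_1|\le e^{-\xi^2/8}$. We may also assume that $|g^{(l)}|\le1/2$ for $0\le l\le s-1$. Since $g$ is even and $\int g\phi=0$, both $f_\pm$ satisfy Assumption 3. Integration by parts gives
$$F_+(\Delta)-F_-(\Delta)=2\int_0^\Delta g\phi=2c_1\xi^{-s}\{\phi(\Delta)+o(1)\}. \tag{8}$$
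Because $g_1$ is concentrated on intervals of length of order $1/\xi$,
$$\int g^2\phi\lesssim\xi^{1-2s}\le m^{-3/2}. \tag{9}$$

*Step 2. The prior.* Let $\chi\ge0$ be smooth and supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(y-j)=1$. Put
$$\Lambda_\theta(y)=y+\sum_{|j|<2T}\theta_j\chi(y-j).$$
Let the $\theta_j$ be independent with density $\varpi(x)\propto(1-x^2/c_0^2)^{q+1}$ on $[-c_0,c_0]$. For a small constant $c_0\le1$, every $\Lambda_\theta$ has the derivative bounds stated in the theorem. It also fixes the points $\pm2T$.

*Step 3. An auxiliary experiment.* Let $\mathcal J=\{-2T+2,\dots,2T-3\}$, and call $[j,j+1)$ block $j$ for $j\in\mathcal J$. Given $\theta$, draw $N=8n$ independent variables $Y_i$ with density $\Lambda_\theta'/(4T)$ on $[-2T,2T]$. Then draw the $\varepsilon_i$ independently, from $f_\pm$ if $Y_i$ lies in a block and from $\phi$ otherwise. We observe $Y_i$ and $Z_i=\Lambda_\theta(Y_i)-\varepsilon_i$.

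Retain the first $n$ pairs with $Z_i\in[0,T]$. Their law is within $o(1)$ in total variation of a sample from (1), uniformly in $\theta$. To see this, note first that an observation outside the blocks can be retained only if $|\varepsilon_i|\ge T-3$. The tails are Gaussian and $T\ge n^{1/4}$, so we may treat all errors as drawn from $f_\pm$. The density of $(Z_i,\varepsilon_i)$ is then
$$f_\pm(\varepsilon)\,1(|z+\varepsilon|\le2T)/(4T).$$
The event $Z_i\in[0,T]$ has probability $1/4-o(1)$, so enough pairs are retained with probability tending to one. Conditionally on this event, the law of a pair differs from the required one by at most $P(|\varepsilon|>T)=o(1/n)$.

By (8), it now suffices to show that the two mixtures in the auxiliary experiment are at total variation distance $o(1)$.

*Step 4. Expansion over runs.* Write $\varepsilon_i=\Lambda_\theta(y_i)-z_i$ and
$$p(\theta,y,z)=\prod_j\varpi(\theta_j)\prod_{i\le N}\frac{\Lambda_\theta'(y_i)\phi(\varepsilon_i)}{4T},\qquad M_j^\pm=\prod_{i:\,y_i\in[j,j+1)}\{1\pm g(\varepsilon_i)\}.$$
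The mixtures have densities $\int p\prod_{j\in\mathcal J}M_j^\pm\,d\theta$. By Lemma 5,
$$\prod_jM_j^+-\prod_jM_j^-=\sum_I(\Phi_I^+-\Phi_I^-)\,O_I. \tag{10}$$
Here $I=\{j_1,\dots,j_2\}$ ranges over the nonempty intervals of $\mathcal J$, and
$$\Phi_I^\pm=\prod_{j\in I}(M_j^\pm-1),\qquad O_I=\prod_{j<j_1-1}M_j^+\prod_{j>j_2+1}M_j^-.$$

Say that $S\subset\{1,\dots,N\}$ *fits* $I$ if all $y_i$ with $i\in S$ lie in blocks of $I$, and each block of $I$ contains at least one of them. This property depends only on $y$, and it implies $|S|\ge|I|$. Multiplying out gives
$$\Phi_I^+-\Phi_I^-=2\sum_{S\text{ fits }I,\ |S|\text{ odd}}\ \prod_{i\in S}g(\varepsilon_i). \tag{11}$$

The expected number of observations in a block is at most $4m$. We may therefore discard the set of $y$ on which some block contains more than $10m$ observations, since its probability is at most $4Te^{-cm}=o(1)$.

Under $p$, given $(\theta,y)$, the $\varepsilon_i$ are independent standard normal variables. The factor $O_I$ is then nonnegative, has mean one and is independent of (11). The products in (11) are orthogonal. For $r\ge|I|$, the number of fitting sets of size $r$ is at most $(10m|I|)^r/r!\le(10em)^r$. By (9), the part of (11) with $|S|>r_0$ has second moment at most
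$$4\sum_{r>r_0}(Cm^{-1/2})^r\lesssim n^{-\delta r_0/2}\le n^{-6}.$$
There are at most $16T^2$ intervals $I$. These terms thus contribute $O(1/n)$ to the $L^1$ distance between the mixtures.

*Step 5. Terms of low degree.* Fix $I$ and $S$ with $|I|\le|S|\le r_0$ and $|S|$ odd, and consider $y$ for which $S$ fits $I$. Replacing $g$ by $g_1$ in $\prod_{i\in S}g(\varepsilon_i)$ changes the $L^1$ norm of the corresponding term by at most $r_0e^{-\xi^2/8}$. Put
$$\partial_I=\sum_{j=j_1}^{j_2+1}\frac{\partial}{\partial\theta_j},\qquad \chi_I(y)=\sum_{j=j_1}^{j_2+1}\chi(y-j).$$
The function $\chi_I$ equals 1 on the blocks of $I$ and vanishes outside $(j_1-1,j_2+2)$. Therefore $\partial_I\varepsilon_i=1$ for $i\in S$, and $\partial_IO_I=0$.

A sum of an odd number, at most $r_0$, of points in the support of $\nu$ has absolute value at least $\xi/2$. Consequently
$$\Gamma_S=\int\Big(\mathrm i\sum_{i\in S}\lambda_i\Big)^{-q}\prod_{i\in S}e^{\mathrm i\lambda_i\varepsilon_i}\,\nu(d\lambda_i)$$
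satisfies $|\Gamma_S|\le(2/\xi)^q$ and $\partial_I^q\Gamma_S=\prod_{i\in S}g_1(\varepsilon_i)$. Integrate by parts $q$ times. There are no boundary terms, by the choice of $\varpi$, so
$$\Big|\int p\,O_I\prod_{i\in S}g_1(\varepsilon_i)\,d\theta\Big|\le(2/\xi)^q\int|\partial_I^qp|\,O_I\,d\theta.$$
By Lemma 6, the integral of the right side over $(y,z)$ is at most $(4C_1qm/\xi^2)^{q/2}$. This is at most $e^{-q}\le n^{-r_0-3}$ when $C_0\ge4e^2C_1$.

There are $O(n^{r_0+1})$ such pairs $(I,S)$, so their total contribution is $o(1)$. The lower bound now follows from (8). □

**PROOF OF THEOREM 2.** *Upper bound.* The case $m<64$ is trivial, since $\rho$ is then bounded below. Splitting the groups changes $\rho$ only by a constant factor. Let $\|\cdot\|$ denote the root mean square of a random variable.

We first treat the histogram. Let $\tilde d$ be its untruncated version and $\bar d=E\tilde d$. If $h$ is bounded and Lipschitz, with cell averages $\bar h$, then
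$$\int h\,\frac d{\hat d}-\int h=\int\bar h\,\frac{\bar d-\tilde d}{\bar d}+O\Big(n^{-1/2}+\int(\tilde d-\bar d)^2\Big).$$
The first term on the right is a centered mean of bounded independent variables. The binomial fourth moment gives $\|\int(\tilde d-\bar d)^2\|\lesssim n^{-1/2}$. So the left side has norm $O(n^{-1/2})$.

Apply this with $h(z)=\omega(z-t)G_z(u)$, and apply Lemma 4 conditionally on sample 1. We obtain $\|\hat A(u,t)-A(u,t)\|\lesssim\rho$. The same argument with $\omega'$ in place of $\omega$ bounds the derivative in $t$. Integrating that derivative yields
$$\Big\|\sup_{|t|\le1/4}|\hat A(u,t)-A(u,t)|\Big\|\lesssim\rho,\qquad u\in[\gamma,1-\gamma].$$

By (5), the equation $A(u_l,t)=A(u_{l-1},0)$ has the solution $t_l=\Lambda_0(u_l)-\Lambda_0(u_{l-1})\in[-1/4,1/4]$, and $\partial A/\partial t\le-c<0$. The minimizing property of $\hat t_l$ therefore gives $\|\hat t_l-t_l\|\lesssim\rho$. Summing over $l$,
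$$\|\hat\Lambda(u)-\Lambda_0(u)+\mu\|\lesssim\rho.$$

Let $H_*(x)$ be $H(\mu+x)$ truncated to $[\gamma,1-\gamma]$. By Fubini's theorem,
$$\int|\hat H-H_*|\,dx\le\int_\gamma^{1-\gamma}|\hat\Lambda-\Lambda_0+\mu|\,du,$$
and the right side has norm $O(\rho)$. By the choice of $\gamma$, the truncation has no effect at $x+z$ when $x\in[-1-|\Delta|,|\Delta|]$ and $z\in[0,1]$. Since $G_z$ is Lipschitz on $[\gamma,1-\gamma]$, identity (6) gives, simultaneously for all such $x$,
$$|\Theta(1,\hat H(x+\cdot))-F(\mu+x)|\lesssim\int|\hat H-H_*|. \tag{12}$$

Lemma 4 and (12) imply $\|\tilde F_3(x)-F(\mu+x)\|\lesssim\rho$. Now $\mu=\int_0^11\{F(\mu-y)>1/2\}\,dy$, and $|F(\mu-y)-1/2|\gtrsim|\mu-y|$ on this range. By Chebyshev's inequality,
$$E|\hat\mu-\mu|\le\int_0^1\min\{1,C\rho^2/(y-\mu)^2\}\,dy\lesssim\rho.$$
Finally, condition on the first three samples and use Lemma 4 and (12) at $x=\Delta-\hat\mu$. This gives
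$$E|\hat F(\Delta)-F(\Delta)|\lesssim\rho+E\int|\hat H-H_*|+E|\hat\mu-\mu|\lesssim\rho.$$

*Lower bound.* We use two choices of an even density $f_0$, with characteristic function $\varphi_0$. The first is $\phi$. The second is the convolution of $\phi$ with the density proportional to $\{\sin(x/4)/x\}^4$; for it, $\varphi_0$ vanishes outside $[-1,1]$. Both have bounded derivatives and a finite first moment, and both are bounded below by a multiple of $e^{-x^2}$.

For $\xi\ge2$ and $a=\xi^{1-s}$, the even densities
$$f_\pm(x)=f_0(x)\,\frac{1\pm a\cos\xi x}{1\pm a\varphi_0(\xi)}$$
satisfy Assumption 3. Integration by parts gives
$$F_+(\Delta)-F_-(\Delta)=2\xi^{-s}\{f_0(\Delta)\sin\xi\Delta+O(1/\xi)\}. \tag{13}$$

Let $\Lambda_j(y)=y+\theta_j$, where the $\theta_j$ are independent with density $f_0$. The data are equivalent to the ancillary covariates together with $X_{ji}=Y_{ji}-Z_{ji}$. One group of $X$'s has density
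$$\{1\pm a\varphi_0(\xi)\}^{-m}\int W(\theta)P_\pm(\theta)\,d\theta,$$
where
$$W(\theta)=f_0(\theta)\prod_{i\le m}f_0(x_i+\theta),\qquad P_\pm(\theta)=\prod_{i\le m}\{1\pm a\cos\xi(x_i+\theta)\}.$$
The $P_\pm$ are positive trigonometric polynomials in $\xi\theta$, and $P_-(\theta)=P_+(\theta+\pi/\xi)$. They therefore have the same constant term $\bar P$, and all their coefficients have modulus at most $\bar P$. Writing $\hat W$ for the Fourier transform,
$$\int WP_\pm=\bar P\,\hat W(0)(1+\eta_\pm),\qquad|\eta_\pm|\le\sum_{l\ne0}|\hat W(l\xi)|/\hat W(0).$$

For the second choice of $f_0$, the function $\hat W$ is supported in $[-m-1,m+1]$. If $\xi>m+1$, the two mixtures are identical.

For $f_0=\phi$, the function $W$ is a multiple of a normal density with variance $1/(m+1)$. If $\xi^2\ge2(m+1)\log(100n)$, then $|\eta_\pm|\le3/(100n)$ and $\varphi_0(\xi)\le1/(100n)$. The likelihood ratio of the two mixtures for all $J$ groups then lies between $1/2$ and $2$.

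Use the choice with the smaller threshold. Take $\xi$ above that threshold and above a large constant, with $|\sin\xi\Delta|=1$ and $\xi\asymp\min(m,\sqrt{m\log n})$. Then (13) gives the result. □

In Lemmas 1–4, $m\ge16$ and $D$ is given by (3), so that $\sqrt m\le D\le m/2-2$. We write $Q=\exp(6D^2/m)$.

**LEMMA 1.** *If $p$ is a polynomial of degree at most $l\le m/2$, then*
$$\frac1m\sum_{r=0}^k(B^{-1}p)(r)^2\le e^{4l^2/m}\int_0^1p^2.$$

PROOF. This is the classical diagonalization of the beta–binomial kernel [see Diaconis, Khare and Saloff-Coste (2008)]. Give $\{0,\dots,k\}$ and $[0,1]$ their uniform probability measures. The adjoint $B^*p(r)$ is the mean of $p$ under the $\mathrm{Beta}(r+1,k-r+1)$ law. On degree $j\le k$, the operator $B$ multiplies the leading coefficient by $\prod_{i\le j}(m-i)$, and $B^*$ divides it by $\prod_{i\le j}(m+i)$.

Thus $BB^*$ is self-adjoint and preserves degrees. Its eigenfunctions are the Legendre polynomials, with eigenvalues $\prod_{i\le j}(m-i)/(m+i)$. For $j\le l$, the reciprocal of this product is at most $\exp(\sum_{i\le l}4i/m)\le e^{4l^2/m}$. The left side of the lemma equals $\langle p,(BB^*)^{-1}p\rangle$. □

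**LEMMA 2.** *Uniformly in $z\in[0,1]$ and $v\in[\gamma,1-\gamma]$,*
$$|E\{a_v(R)\mid Z=z\}-G_z(v)|\lesssim D^{-s}.$$

PROOF. The difference equals $\int(\Pi e_v-e_v)\,dG_z$. Let $V$ be the $(\lfloor kv\rfloor+1)$th smallest of $k$ independent uniform variables. Then $B\iota_v(u)=P(V\ge u)$. The difference is therefore $\beta(v)-E\beta(V)$, where
$$\beta(y)=\int(\Pi1_{[0,y]}-1_{[0,y]})\,dG_z.$$

Define $\Gamma(x)=G_z(\sin^2(x/2))$ on $[0,\pi]$. Extend it to an odd function with $\Gamma(x+2\pi)=\Gamma(x)+2$. The measure $d\Gamma$ is even and periodic. Let $x_y=2\arcsin\sqrt y$. Moving the convolution onto $d\Gamma$ gives
$$\int\Pi1_{[0,y]}\,dG_z=\frac12\int_{-x_y}^{x_y}d(\kappa_D*\Gamma)=(\kappa_D*\Gamma)(x_y).$$
So $\beta(y)=(\kappa_D*\Gamma-\Gamma)(x_y)$. This is bounded for all $y$, because $|\Gamma(x+t)-\Gamma(x)|\le2+|t|$.

For $y\in[\gamma/2,1-\gamma/2]$, the value $\Gamma(x_y+t)$ differs from its Taylor polynomial of degree $s-1$ by at most $C|t|^s$ for every real $t$. This follows from smoothness for small $|t|$, and from the growth bound otherwise. All moments of $\kappa$ of positive order vanish, so $|\beta(y)|\lesssim D^{-s}$. Finally, $V$ falls outside this interval with probability $O(e^{-cm})=O(D^{-s})$. □

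**LEMMA 3.** *Uniformly in $v\in[\gamma,1-\gamma]$,*
$$\sum_rb_v(r)^2\lesssim m^{1/2}Q,\qquad\sum_r(r/k-v)^4b_v(r)^2\lesssim m^{-3/2}Q.$$

PROOF. Hoeffding's inequality gives $|e_v(u)|\le e^{-2k(u-v)^2}$. For $u=\sin^2(x/2)$ with $x\in[0,\pi]$, we have $|u-v|\asymp|x-x_v|$. Put $p=\Pi e_v$ and $y=\sqrt m\,|x-x_v|$. Since $\kappa$ is a Schwartz function and $D\ge\sqrt m$,
$$|\tilde p^{(l)}(x)|\lesssim D^l(1+y)^{-3},\qquad l=0,1,2. \tag{14}$$
Hence $\int p^2\lesssim m^{-1/2}$, and Lemma 1 gives the first bound.

Differentiating the binomial probabilities shows that $B[(r/k-v)a]=\mathcal LBa$, where
$$\mathcal L=(u-v)+\frac{u(1-u)}k\frac d{du}=(u-v)+\frac{\sin x}{2k}\frac d{dx}.$$
The polynomial $\mathcal L^2p$ has degree at most $D+2$. By (14),
$$|\mathcal L^2p|\lesssim(1+y)^{-3}\Big(\frac{1+y^2}m+\frac{yD}{m^{3/2}}+\frac{D^2}{m^2}\Big)\lesssim\frac{D^2}{m^2(1+y)}.$$
Thus $\int(\mathcal L^2p)^2\lesssim(D^2/m)^2m^{-5/2}$. Apply Lemma 1 again, and note that $(D^2/m)^2e^{4(D+2)^2/m}\lesssim Q$. □

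**LEMMA 4.** *For nonrandom measurable functions $\psi:[0,1]\to[-1,1]$ and $v:[0,1]\to[\gamma,1-\gamma]$,*
$$E\{\hat\Theta(\psi,v)-\Theta(\psi,v)\}^2\lesssim\rho^2.$$

PROOF. The bias is $O(D^{-s})$ by Lemma 2. For the variance, consider one group, and let $(Z_{[r]},U_{[r]})$ be its observation of rank $r$. The group average is
$$S=\frac1m\sum_r\alpha_r(Z_{[r]}),\qquad\alpha_r(z)=\psi(z)a_{v(z)}(r).$$
Call $r$ central if $\gamma/2<r/k<1-\gamma/2$. Write $S=S_1+S_2+S_3$, where $S_3$ is the contribution of the central ranks and
$$S_1=\frac1m\sum_{r\le k\gamma/2}\psi(Z_{[r]}),\qquad S_2=\frac1m\sum_{r\text{ not central}}\psi(Z_{[r]})\,b_{v(Z_{[r]})}(r).$$
Replacing one observation changes $S_1$ by at most $2/m$. The Efron–Stein inequality gives $\operatorname{Var}S_1\lesssim1/m$. The second bound of Lemma 3 gives $S_2^2\lesssim m^{-3/2}Q$.

For $S_3$, put $A_r^2=\int_0^1\alpha_r^2$. The first bound of Lemma 3 gives
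$$\frac1m\sum_rA_r^2\lesssim1+m^{-1/2}Q,\qquad\sup_{r,z}\alpha_r(z)^2\lesssim m^{1/2}Q.$$
Given the $U$'s, the $Z_{[r]}$ are independent with densities (7). For central $r$, the variable $U_{[r]}$ lies in $I_0=[\gamma/4,1-\gamma/4]$ except with probability $O(e^{-cm})$. Therefore
$$E\operatorname{Var}(S_3\mid U)\lesssim m^{-2}\sum_r\big(A_r^2+e^{-cm}m^{1/2}Q\big).$$

The function $h_r(u)=E\{\alpha_r(Z)\mid U=u\}$ has Lipschitz constant $O(A_r)$ on $I_0$, and $\operatorname{Var}U_{[r]}\le1/m$. Comparing $U_{[r]}$ with its projection onto $I_0$, we find for central $r$ that
$$\operatorname{Var}h_r(U_{[r]})\lesssim A_r^2/m+e^{-cm}m^{1/2}Q.$$
The variance of an average is at most the average of the variances, whatever the dependence. Hence $\operatorname{Var}E(S_3\mid U)\lesssim m^{-1}(1+m^{-1/2}Q)$.

Collecting these bounds and averaging over the $J$ independent groups,
$$\operatorname{Var}\hat\Theta\lesssim n^{-1}(1+m^{-1/2}Q).$$
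By (3), $Q\lesssim n^{1/(8s)}$. If $m\ge n^{1/(4s)}$, the variance is $O(1/n)$. Otherwise it is $O(n^{-1/2})$, and $n^{-1/2}\le m^{-2s}\le D^{-2s}$. Since $D^2\asymp m\min(m,\log n)$, the lemma follows. □

**LEMMA 5.** *Identity (10) holds for any real numbers $M_j^\pm$.*

PROOF. Expand $\prod_jM_j^\pm=\sum_{\mathcal A\subset\mathcal J}\prod_{j\in\mathcal A}(M_j^\pm-1)$. Split each $\mathcal A$ into its maximal runs of consecutive integers. Telescope the difference of the two products over these runs, using the sign $+$ to the left of the current run and $-$ to its right.

Now fix a run $I=\{j_1,\dots,j_2\}$ and sum over all $\mathcal A$ in which $I$ is a maximal run. The indices $j_1-1$ and $j_2+1$ must be absent, and all other indices outside $I$ are free. Summing over the free indices gives $O_I$. □

**LEMMA 6.** *In the setting of the proof of Theorem 1, suppose that $|I|\le r_0$ and $q\le m$. Then*
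$$\int|\partial_I^qp|\,O_I\,d\theta\,dy\,dz\le(C_1qm)^{q/2},$$
*where $C_1$ depends only on $r_0$, $\chi$ and $c_0$.*

PROOF. Fix $\theta$ in the interior of the support of the prior. Let $p_t$ be obtained from the formula for $p$ by adding a complex number $t$ to $\theta_{j_1},\dots,\theta_{j_2+1}$, with $\varpi$ read as a polynomial. Then $p_t$ is entire in $t$, and its $q$th derivative at zero is $\partial_I^qp$. We bound $\int|p_t|O_I$ for $|t|\le1$.

First integrate over $z_i$. If observation $i$ appears in $O_I$, then $\chi_I(y_i)=0$, and $\phi(1\pm g)$ integrates to one. Otherwise the modulus of the shifted normal density integrates to $\exp\{\chi_I(y_i)^2(\operatorname{Im}t)^2/2\}$. In both cases the result is at most $1+|t|^2\chi_I(y_i)^2$.

Next integrate over $y_i$. Since $\Lambda_\theta'\ge1/2$,
$$|\Lambda_\theta'+t\chi_I'|\le\Lambda_\theta'+\chi_I'\operatorname{Re}t+|t|^2(\chi_I')^2.$$
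We have $\int\chi_I'=0$, and the support of $\chi_I$ has length at most $r_0+2$. Each observation therefore contributes a factor of at most $1+C|t|^2/T$. Together, the $8n$ observations contribute at most $e^{Cm|t|^2}$.

At most $r_0+1$ factors of the prior are shifted, and each has modulus at most $e^{Cq}$. Thus $\int|p_t|O_I\le e^{Cq+Cm|t|^2}$. Cauchy's formula on the circle $|t|=\sqrt{q/m}$ now bounds the integral in the lemma by
$$q!\,(m/q)^{q/2}e^{2Cq}\le(C_1qm)^{q/2}.\qquad\square$$
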